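# The Price of Hashing: Minimax Limits for Additive Bipartite Experiments with Partial Assignment

Claude

*Autonomous unpublished manuscript*

## Abstract

A platform running a bipartite experiment often hashes only a fraction $q$ of its items into the test, and then estimates the effect of a full rollout from the outcomes of $N$ customers. Kurennoy's EARL estimator is unbiased in this setting, and is optimal within a two-parameter family under independent assignment.

We determine how far EARL can be improved by any assignment design and any estimator. We assume bounded additive treatment effects and measure worst-case mean squared error. Everything else, including the experience of unassigned items, is restricted only through second moments. Let each customer meet at most $d_{\mathcal A}$ items, and each item at most $d_{\mathcal R}$ customers. On every graph, the gain over EARL is at most $1+q(d_{\mathcal A}-1)$, apart from terms that vanish for small effects and sufficiently large $N$. We also find the minimax error of every graph up to a logarithmic factor.

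The obstacle is the hashing itself. Suppose further that $q\le1/2$, that the moment bound holds given the allocation, and that no connection exceeds an equal share of a customer's effect bound. On every sufficiently large biregular graph with $qd_{\mathcal A}\ge\log(ed_{\mathcal R})$, the minimax error has order $d_{\mathcal R}/(Nq^2)$ under hashing, and $d_{\mathcal R}/(Nq)$ under the best allocation with the same budget. If one allocation must serve $m$ large graphs, the worst-case penalty has order exactly $\min\{m,d_{\mathcal A},1/q\}$.

## 1 Introduction

An online marketplace may change the prices of items and measure the response of customers, each of whom meets many items. Such a *bipartite* experiment rarely has the catalogue to itself. The platform hashes item identifiers into slices and gives the test a fraction $q$ of them. The other items may be in other tests. The launch decision nevertheless concerns the global average treatment effect (GATE), which compares treating all items with treating none.

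Kurennoy [15] showed that, for additive responses, a reweighted estimator called EARL is unbiased for the GATE in this setting. He proved that it has the least variance among the unbiased members of a two-parameter family. He left open the efficiency frontier beyond that family, and the joint choice of allocation and assignment.

Three decisions are involved: the platform *allocates* items to the test, the experimenter *assigns* them to arms, and an *estimator* is applied. EARL's variance scales as $1/q$, as in an ordinary A/B test, so the first decision looks harmless. But even if all of a customer's hashed items receive the same arm, that customer gets only about a fraction $q$ of the full dose. Diluting every dose by $q$ costs $1/q^2$ in variance, whereas giving full doses to a fraction $q$ of the customers costs $1/q$. We show that this loss is not peculiar to graphs made of separate clusters, and that no later decision can undo it.

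Our results concern worst-case mean squared error under bounded additive treatment effects, with only second moments restricting the rest of the outcome. There are four of them.

- **A limit on improving EARL.** Under hashing, no design and estimator gain more than a factor $1+q(d_{\mathcal A}-1)$, up to terms that vanish for small effects and sufficiently large $N$. In that regime EARL is asymptotically minimax, with constant one, when $qd_{\mathcal A}\to0$. When $qd_{\mathcal A}\to\infty$ and effects are small enough, the limit is attained within a factor $\pi/2$ on every biregular graph.
- **The frontier on every graph.** One optimisation problem gives the minimax error under hashing up to a logarithmic factor. For $q\le1/2$, the lower bound already holds for noise-free models obeying the locality, additivity and moment assumptions of [15].
- **The price of hashing.** Take $q\le1/2$, a moment bound conditional on the allocation, and an equal bound on the effect of each of a customer's connections. On every large biregular graph with $qd_{\mathcal A}\ge\log(ed_{\mathcal R})$, hashing loses a factor of order $1/q$. So $K$ concurrent tests each have error of order $K^2d_{\mathcal R}/N$, where $Kd_{\mathcal R}/N$ is attainable.
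- **When hashing cannot be beaten.** In the same model, an allocation that must serve $m$ large graphs pays a worst-case penalty of order $\min\{m,d_{\mathcal A},1/q\}$. This lower bound holds even if unassigned items deliver the control experience.

Section 2 discusses earlier work. Section 3 states the model and the results, Section 4 evaluates the bounds in an example, and Section 5 lists what remains open. The Appendix contains the proofs.

## 2 Related Literature

**Bipartite experiments.** The framework is due to Zigler and Papadogeorgou [23]. Harshaw et al. [10] introduced the exposure-reweighted linear estimator and a heuristic cluster design for full assignment. EARL [15] extends their estimator to partial assignment. Li and Wager [16] and Lu et al. [17] study the large variance of estimators of this type on networks, and reduce it using leading eigenvectors. Our Propositions 1 and 2(b) are partial-assignment versions of such calculations, and serve as benchmarks.

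**Minimax theory under interference.** Cortez-Rodriguez et al. [3] bound the risk of all estimators under low-order interactions, with the design fixed to be Bernoulli. Kandiros et al. [11] optimise over designs and estimators under unrestricted neighbourhood interference.

The closest work is that of Karwa and Airoldi [14], who also treat restricted classes of designs. They obtain rates under treatment budgets, and show that designing without knowing the clusters can cost a factor exponential in the cluster size. Their lower bounds perturb potential outcomes that go unobserved. Additivity ties the potential outcomes together, so those bounds do not transfer to our model. They also describe work by Borusyak, Hull and Munro, who choose a design and a regression estimator jointly under a linear exposure mapping.

The two-stage rollouts of [4] select a subpopulation and then treat within it. They rely on repeated measurements, including an untreated baseline, whereas we have one measurement per unit. We know of no earlier lower bound over all assignment designs and estimators for an additive model with hashed allocation.

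**Borrowed ideas.** Our lower bounds combine the van Trees inequality [7] with the search for a hardest one-dimensional subproblem [5]. Their item-level noise resembles the normal-sum model of [1]. Assignment through latent Gaussian variables appears in [8, 22]. Our allocation adapts ego-cluster designs [18, 21] and the request-and-resolve scheme of [12]. Allocating whole clusters to experiments is established practice [13].

## 3 Limits of Partial Assignment

### 3.1 Problem Setup and Notation

The experiment graph joins $N$ analysis units $a\in\mathcal A$ (customers) to $M$ randomisation units $r\in\mathcal R$ (items). We write $a\sim r$ for a connection, and $\mathcal D(a)\ne\emptyset$ for the set of units connected to $a$. The degrees $d_a$ and $d_r$ are at most $d_{\mathcal A}$ and $d_{\mathcal R}$. The graph is *biregular* if all degrees equal these bounds, in which case $Nd_{\mathcal A}=Md_{\mathcal R}$.

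The indicator $S_r$ records participation and $Z_r$ records the arm. Put $X_r=S_r(2Z_r-1)$, which is $1$ for treated, $-1$ for control and $0$ for unassigned units.

**A1.** *(Hashing)* The $S_r$ are independent $\mathrm{Bernoulli}(q)$ variables, with $q\in(0,1)$.

**A2.** *(Additive treatment effects)* For a known $b\in(0,1]$,

$$Y_a=U_a+\frac12\sum_{r\in\mathcal D(a)}\beta_{ar}X_r,\qquad \sum_{r\in\mathcal D(a)}|\beta_{ar}|\le b .$$

We set $\beta_{ar}=0$ off the graph. The target is $GATE=N^{-1}\sum_{a,r}\beta_{ar}$.

We call $\mathbf U$ the *background*. It may depend on $\mathbf S$ in any way, and its coordinates may be correlated, as they are when unassigned units are randomised in another test. A model consists of $\beta$ and the conditional law of $\mathbf U$ given $\mathbf S$.

**A3.** *(Scale)* $\mathrm E[U_a^2]\le1$ and $\mathrm E[U_a^2\mid S_r=1]\le1$ whenever $a\sim r$.

Let $\mathcal M$ be the class of models satisfying A2 and A3. After rescaling, it contains every additive model of [15] whose errors are square integrable and independent of the design. The background then collects the errors, the contributions of unassigned units, and the midpoints between the treatment and control contributions of participating units.

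A *strategy* draws a seed $\xi$ independently of $(\mathbf S,\mathbf U)$, chooses $\mathbf Z$ as any function of $(\mathbf S,\xi)$, and reports any function $\hat\tau$ of $(\mathbf S,\xi,\mathbf Y)$. It may use the whole graph, and may be biased or non-linear. The minimax error under hashing is

$$R=\inf_{\text{strategies}}\ \sup_{\mathcal M}\ \mathrm E\big[(\hat\tau-GATE)^2\big].$$

### 3.2 How Much Can Be Gained over EARL

With independent fair assignment, EARL is

$$\hat\tau_{EARL}=\frac2{Nq}\sum_a\sum_{r\in\mathcal D(a)}X_rY_a .$$

Define

$$V_0=\frac4{N^2q}\sum_rd_r^2,\qquad \nu=1+q(d_{\mathcal A}-1).$$

On a biregular graph, $V_0=4d_{\mathcal A}d_{\mathcal R}/(Nq)$.

**Proposition 1.** *Under A1, EARL is unbiased throughout $\mathcal M$. Its largest variance over $\mathcal M$ lies between $V_0$ and $(1+b^2/2)V_0$.*

**Example.** A *block graph* is a disjoint union of complete bipartite blocks, each with $d_{\mathcal R}$ customers and $d_{\mathcal A}$ items. Give all participating items of block $\ell$ the arm indicated by a fair sign $\sigma_\ell$. The estimator $\frac2{Nq}\sum_a\sigma_{\ell(a)}Y_a$ equals

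$$\frac2{Nq}\sum_\ell\sigma_\ell\sum_{a\in\ell}U_a+\frac1{Nq}\sum_rS_r\sum_a\beta_{ar}.$$

It is unbiased, with variance at most $(1+qb^2/4)\,4d_{\mathcal R}/(Nq^2)$. Clustering therefore gains a factor of about $qd_{\mathcal A}$ over EARL.

No graph and no strategy can do essentially better.

**Theorem 1.** *Let A1–A3 hold. Then*

*(a) on every graph,*

$$R\ge\frac{V_0}{\nu+\epsilon},\qquad \epsilon=\frac{4\pi^2d_{\mathcal A}^2d_{\mathcal R}^2}{qb^2\sum_rd_r^2};$$

*(b) on every biregular graph, some unbiased strategy has variance at most $(\pi/2+o(1))\,V_0/(qd_{\mathcal A})$ throughout $\mathcal M$. The $o(1)$ term depends only on $b(1+q\sqrt{d_{\mathcal A}})$ and vanishes with it.*

On a biregular graph, $\epsilon=\pi^2V_0/b^2$, so $\epsilon$ is small whenever EARL can accurately measure effects of size $b$. On any graph, EARL is within a factor $(1+b^2/2)(\nu+\epsilon)$ of minimax. This factor tends to one as $b$, $\epsilon$ and $qd_{\mathcal A}$ tend to zero.

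### 3.3 The Frontier on an Arbitrary Graph

Call non-negative weights $u_{ar}$ on the connections *admissible* if

$$(1-q)\,u_{ar}^2+q\sum_{r'\in\mathcal D(a)}u_{ar'}^2\le1\qquad\text{for all }a\sim r. \tag{1}$$

For $\mathcal B\subseteq\mathcal A$, define

$$\Phi_{\mathcal B}=\max_{u\text{ admissible}}\sum_r\Big(\sum_{a\in\mathcal B,\ a\sim r}u_{ar}\Big)^2,\qquad 
\Psi=\frac1{N^2}\min_{\mathcal B\subseteq\mathcal A}\Big\{b^2(N-|\mathcal B|)^2+\frac{4\Phi_{\mathcal B}}q\Big\}.$$

The first problem is a concave maximisation in the variables $u_{ar}^2$. The second allows some analysis units to be ignored, at the cost of bias.

**Theorem 2.** *Let A1–A3 hold. Then, on every graph,*

*(a) $\ \Psi/44\le R\le110\log(e+b^2qd_{\mathcal A})\,\Psi$;*

*(b) if $q\le1/2$, the lower bound $\Psi/200$ holds even over those models in $\mathcal M$ in which each $Y_a$ is a deterministic sum of contributions of the units in $\mathcal D(a)$, with $\mathrm E[Y_a^4]\le16$.*

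The upper bound uses the following construction. A *plan* for $\mathcal B$ partitions each $\mathcal D(a)$, $a\in\mathcal B$, into non-empty groups $D_j$ with owner $a(j)=a$. It gives each group a share $x_j>0$, subject to

$$s_r:=1-\sum_{j:\,r\in D_j}x_j\ge0\qquad\text{for all } r .$$

Draw independent standard normal variables $g_j$ and $g'_r$, and form the standard normal scores

$$W_r=\sum_{j:\,r\in D_j}\sqrt{x_j}\,g_j+\sqrt{s_r}\,g_r'.$$

Fix $\lambda>0$, and let $\psi(w)$ be $w/\lambda$ clipped to $[-1,1]$. Given the normal variables, set $Z_r=1$ with probability $(1+\psi(W_r))/2$, independently over $r$. Report

$$\hat\tau=\frac2{Nq\kappa}\sum_jv_jg_jY_{a(j)},\qquad v_j=\frac{\max_{r\in D_j}S_r}{\sqrt{x_j}},\qquad \kappa=\frac{\Pr\{|W_r|<\lambda\}}\lambda. \tag{2}$$

Our plan keeps each customer's $\lfloor1/q\rfloor$ most costly connections separate and pools the rest. The assignment never consults $\mathbf S$. Hence clustering the realised reduced graph can improve on it, in the worst case over $\mathcal M$, by at most the gap in Theorem 2(a).

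### 3.4 Allocations That Use the Graph

To compare allocations, we need a class of models that does not depend on the allocation law.

**A3\*.** $\mathrm E[U_a^2\mid\mathbf S=\mathbf s]\le1$ for all $\mathbf s$, and $|\beta_{ar}|\le b/d_a$ whenever $a\sim r$.

The second condition covers the homogeneous effects used for variance estimation in [15]. Let $\mathcal M^*$ be the class satisfying A2 and A3\*. Write $R^*(P)$ for the minimax error over $\mathcal M^*$ when $\mathbf S$ has law $P$. Let $\mathcal P_q$ contain all laws with $\Pr\{S_r=1\}\le q$ for every $r$, and let $P_q$ denote hashing.

**Theorem 3.** *Let the graph be biregular and let $q\le1/2$. Then*

*(a) under hashing,*

$$\Big[\frac{\pi^2}{b^2}+\frac{Nq}{4d_{\mathcal R}}\Big(2q+\frac{\log(ed_{\mathcal R})}{d_{\mathcal A}}\Big)\Big]^{-1}\le R^*(P_q)\le\frac{210\,d_{\mathcal R}}{Nq^2};$$

*(b) under the best allocation,*

$$\Big[\frac{\pi^2}{b^2}+\frac{Nq}{4d_{\mathcal R}}\Big]^{-1}\le\inf_{P\in\mathcal P_q}R^*(P)\le\frac{1+q+3b^2/2}{(1-q)^2}\cdot\frac{4d_{\mathcal R}}{Nq}.$$

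*In particular, if $qd_{\mathcal A}\ge\log(ed_{\mathcal R})$ and $b^2Nq^2\ge d_{\mathcal R}$, the ratio of the two minimax errors is of order $1/q$.*

A platform may have to cut a slice before it knows which metric, and hence which graph, will be analysed. The next theorem prices that uncertainty. Call a model *plain* if

$$Y_a=\alpha_a+\frac{\beta}{d_a}\sum_{r\in\mathcal D(a)}S_rZ_r$$

with constants $|\alpha_a|\le1/2$ and $|\beta|\le b$. Plain models belong to $\mathcal M^*$. They have no noise and a common effect, and their unassigned units deliver the control experience.

**Theorem 4.** *Consider families of $m$ graphs on a common set of randomisation units. Each graph has $N$ analysis units and degrees at most $d_{\mathcal A}$ and $d_{\mathcal R}$. Let $R_i^*$ refer to the $i$-th graph. Then*

*(a) if $q\le1/2$ and $d_{\mathcal R}$ divides $N$,*

$$\frac{\rho}{1000}\le\sup_{\text{families}}\ \inf_{P\in\mathcal P_q}\ \max_iR_i^*(P)\le210\,\rho,\qquad 
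\rho=\min\Big\{b^2,\ \frac{d_{\mathcal R}}{Nq}\min\Big\{m,d_{\mathcal A},\frac1q\Big\}\Big\},$$

*and the lower bound holds even over plain models;*

*(b) every family admits $m$ disjoint random slices, with laws $P^{(1)},\dots,P^{(m)}$, such that $R_i^*(P^{(i)})\le96\,md_{\mathcal R}/N$ for all $i$.*

Once $m\ge\min\{d_{\mathcal A},1/q\}$, hashing attains the rate in (a).

Part (b) concerns concurrent tests whose graphs are known when the slices are cut. Suppose $K\ge2$ tests have biregular graphs with $d_{\mathcal A}\ge K\log(ed_{\mathcal R})$ and $b^2N\ge K^2d_{\mathcal R}$. By Theorem 3(a), equal hashed slices leave each test with error at least $K^2d_{\mathcal R}/(11N)$. By Theorem 4(b), suitable slices give each test error at most $96Kd_{\mathcal R}/N$.

### 3.5 The Role of the Unassigned Units

Theorem 3(a) holds on every biregular graph because the background is restricted only in size. If the experimenter knows more about the unassigned units, the penalty survives on some graphs and disappears on others.

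**Proposition 2.** *Let A1 hold. Then*

*(a) on a block graph, the minimax error over plain models is at least $\pi^{-2}(b^{-2}+16\nu/V_0)^{-1}$;*

*(b) for all integers $d\ge1$ and $L\ge2$, there are a biregular graph with $N=M=dL$ and $d_{\mathcal A}=d_{\mathcal R}=d$, and an unbiased strategy, with variance at most $288\,d/(Nq)$ whenever A2 holds with $\mathbf U=\alpha+\eta\mathbf S$. Here $\alpha$ is independent of $\mathbf S$ with $\mathrm E[\alpha_a^2]\le1$, and $\eta$ is a fixed matrix with $\sum_r|\eta_{ar}|\le1/2$.*

Part (b) covers unassigned units held at control ($\eta=\beta/2$) or at treatment ($\eta=-\beta/2$). On these graphs, in the regime of Theorem 3, guarding against an arbitrary background costs a factor at least of order $1/q$ in error, although it costs nothing in bias.

## 4 Numerical Illustration

The table evaluates our bounds over $\mathcal M^*$ on a block graph with $d_{\mathcal A}=100$, in the limit $b\to0$ and $b^2N/d_{\mathcal R}\to\infty$. No simulation is involved. Entries are rounded worst-case mean squared errors in units of $4d_{\mathcal R}/N$. The columns come from Proposition 1, inequality (4) in the Appendix, and Theorem 3(b).

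| $q$ | EARL | Any strategy after hashing, at least | Our allocation, at most |
|---|---|---|---|
| 0.01 | 10,000 | 5,025 | 103 |
| 0.05 | 2,000 | 336 | 23.3 |
| 0.10 | 1,000 | 91.7 | 13.6 |
| 0.20 | 500 | 24.0 | 9.4 |

At a 1% allocation, the best design and estimator can at most halve EARL's worst-case error. Changing the allocation reduces it almost a hundredfold.

## 5 Conclusion

For small additive effects and large populations, the worst-case gain over EARL under hashing is at most about one plus the expected number of participating connections of the busiest customer. Larger gains require a different allocation or more knowledge of the outcomes. These are worst-case statements: on particular data, centring or covariate adjustment may help much more.

Two gaps remain. We do not know whether the logarithm in Theorem 2 is necessary, although it is bounded when $b^2qd_{\mathcal A}$ is. We have also not determined the leading constant between $1$ and $\pi/2$ in Theorem 1 for general biregular graphs. Confidence intervals for the new designs are a further question.

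## Appendix A. Proofs and Auxiliary Statements

We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_F$ for the Frobenius norm. We use four published facts.

- **(F1)** [19] Let a continuous function on a product of two convex sets, one of them compact, be concave in its first argument and convex in its second. Then the supremum over the first argument and the infimum over the second commute.
- **(F2)** [20, 2] If $g$ is standard normal in $\mathbb R^n$ and $F:\mathbb R^n\to\mathbb R^n$ is Lipschitz, then $g^\top F(g)-\operatorname{div}F(g)$ has mean zero and second moment at most $\mathrm E\|F\|^2+\mathrm E\|\nabla F\|_F^2$.
- **(F3)** [6] If $W,W'$ are jointly normal and standard, with correlation $\varrho$, then $|\operatorname{cov}(f(W),f(W'))|\le|\varrho|\operatorname{var}f(W)$ for square-integrable $f$.
- **(F4)** [9] For every $L$, every finite connected loopless graph has an $L$-fold covering whose new adjacency eigenvalues are at most the spectral radius of its universal covering tree.

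**Lemma 1.** *For all positive integers $m,d,L$, there are $m$ partitions of a set of size $dL$ into $L$ blocks of size $d$ whose $mL\times dL$ incidence matrix $B$ satisfies $\|Bx\|^2\le2(m+d)\|x\|^2$ for all $x\perp\mathbf 1$.*

*Proof.* Let $B$ be the biadjacency matrix of an $L$-fold covering of the complete bipartite graph $K_{m,d}$. Each edge is replaced by a perfect matching, so each of the $m$ fibres on the row side gives a partition of the columns.

If $\min\{m,d\}=1$, then $\|B\|^2=md\le2(m+d)$. Otherwise choose the covering by (F4). The universal cover is the $(m,d)$-biregular tree, with spectral radius $\sqrt{m-1}+\sqrt{d-1}$. The only non-zero singular value inherited from $K_{m,d}$ is $\sqrt{md}$, with constant singular vectors. The others are at most $\sqrt{m-1}+\sqrt{d-1}\le\sqrt{2(m+d)}$. ∎

### A.1 Variance under Independent Assignment

**Lemma 2.** *Assume A1 and A2, with square-integrable $\mathbf U$ and independent fair assignment. Let $w$ be an $N\times M$ matrix with $w_{ar}=1$ whenever $a\sim r$. Then $\frac2{Nq}\mathbf X^\top w^\top\mathbf Y$ is unbiased, with variance at most*

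$$\frac4{N^2q^2}\Big(\sum_r\mathrm E\big[S_r(w^\top\mathbf U)_r^2\big]+\frac q2\|w^\top\beta\|_F^2\Big).$$

*Proof.* Put $Q=w^\top\beta$, so that $\sum_rQ_{rr}=N\cdot GATE$. Then

$$\mathbf X^\top w^\top\mathbf Y=\frac12\sum_rS_rQ_{rr}+\sum_rX_r(w^\top\mathbf U)_r+\frac12\sum_{r<r'}X_rX_{r'}(Q_{rr'}+Q_{r'r}).$$

Given $(\mathbf S,\mathbf U)$, the three terms have degrees $0$, $1$ and $2$ in independent fair signs. So they are uncorrelated, and the last two are centred. The first has mean $qN\cdot GATE/2$ and variance at most $\frac q4\sum_rQ_{rr}^2$. The second has variance $\sum_r\mathrm E[S_r(w^\top\mathbf U)_r^2]$. The third has variance at most $\frac{q^2}2\sum_{r\ne r'}Q_{rr'}^2$. ∎

*Proof of Proposition 1.* Let $w$ be the biadjacency matrix. By A3 and Cauchy–Schwarz, $\mathrm E[S_r(w^\top\mathbf U)_r^2]\le qd_r^2$. Row $r$ of $w^\top\beta$ has $\ell_1$-norm at most $bd_r$. Lemma 2 gives the upper bound. The model $U_a\equiv1$, $\beta=0$, which also lies in $\mathcal M^*$, has variance exactly $V_0$. ∎

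*Proof of Proposition 2(b).* Take the graph with biadjacency matrix $B$ from Lemma 1, with $m=d$. Put $w=(B-\mathbf 1\mathbf 1^\top/L)/(1-1/L)$. Then $w_{ar}=1$ on connections and $w\mathbf 1=0$, so $\|w\|^2\le16d$.

By independence, $\sum_r\mathrm E[S_r(w^\top\alpha)_r^2]\le qN\|w\|^2$. With $H=w^\top\eta$,

$$\sum_r\mathrm E[S_r(H\mathbf S)_r^2]=q\sum_r\mathrm E\big[((H\mathbf S)_r+H_{rr}(1-S_r))^2\big]\le2q\big(\mathrm E\|H\mathbf S\|^2+\|H\|_F^2\big)\le qN\|w\|^2,$$

because $\|\eta\mathbf S\|^2$ and $\|\eta\|_F^2$ are at most $N/4$. Also $\|w^\top\beta\|_F^2\le N\|w\|^2$. The bracket in Lemma 2 is thus at most $4.5\,qN\|w\|^2\le72\,qNd$. ∎

### A.2 Lower Bounds

Let $h(t)=\cos^2(\pi t/2)\,\mathbf 1\{|t|\le1\}$. This is a continuously differentiable density with Fisher information $\int h'^2/h=\pi^2$. The next lemma is a form of the van Trees inequality.

**Lemma 3.** *Let $\theta,g_1,\dots,g_n,\omega$ be independent. Suppose $\theta$ has density $h$, and the $g_i$ are either all standard normal ($J=1$) or all have density $h$ ($J=\pi^2$). Let $y=g+\theta v(\omega)$. Then every estimator $\hat\theta(\omega,y)$ satisfies*

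$$\mathrm E[(\hat\theta-\theta)^2]\ge\mathrm E\,\frac1{\pi^2+J\|v\|^2}\ge\frac1{\pi^2+J\,\mathrm E\|v\|^2}.$$

*Proof.* We may assume $|\hat\theta|\le1$. Condition on $\omega$, and let $f$ be the density of $g_i$. The joint density $p(\theta,y)=h(\theta)\prod_if(y_i-\theta v_i)$ vanishes at $\theta=\pm1$. Integration by parts gives $\iint(\hat\theta-\theta)\,\partial_\theta p=1$.

The score $\partial_\theta\log p=(h'/h)(\theta)-\sum_iv_i(f'/f)(g_i)$ is a sum of independent centred terms, with second moment $\pi^2+J\|v\|^2$. Apply Cauchy–Schwarz, average over $\omega$, and use Jensen's inequality. ∎

In each application, $\omega=(\mathbf S,\xi)$, the outcomes are a function of $(\omega,y)$, and the GATE is a known multiple of $\theta$. The worst-case error is at least the average error that the lemma bounds.

**Lemma 4.** *Assume A1. Let $u$ be admissible, and let $t\in[0,\infty)^M$ satisfy $\gamma_a:=\sum_{r\in\mathcal D(a)}u_{ar}t_r\le b$ for all $a$. Then*

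$$R\ge\frac{(N^{-1}\sum_a\gamma_a)^2}{\pi^2+q\|t\|^2/4}. \tag{3}$$

*If $q\le1/2$, the same bound with denominator $\pi^2+\pi^2q\|t\|^2$ holds over the models of Theorem 2(b).*

*Proof.* Set $\beta_{ar}=\theta u_{ar}t_r$ with $|\theta|\le1$. Then A2 holds and $GATE=\theta N^{-1}\sum_a\gamma_a$.

*Step 1: the class $\mathcal M$.* Take $U_a=\sum_{r\in\mathcal D(a)}u_{ar}S_rg_r$ with standard normal $g_r$. Then $\mathrm E[U_a^2\mid S_r=1]$ is the left side of (1), and $\mathrm E[U_a^2]$ is no larger, so A3 holds. Moreover,

$$Y_a=\sum_{r\in\mathcal D(a)}u_{ar}S_r(g_r+\theta v_r),\qquad v_r=t_rX_r/2 .$$

Since $X_r^2=S_r$ whatever the assignment, $\mathrm E\|v\|^2=q\|t\|^2/4$. Lemma 3 gives (3).

*Step 2: deterministic additive models.* For a fixed $g\in[-1,1]^M$, take $U_a=\sum_{r\in\mathcal D(a)}u_{ar}(S_r-q)g_r$. The summands are independent and centred, so (1) again gives A3. Condition (1) also implies $u_{ar}\le1$, whence

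$$\mathrm E[U_a^4]\le3\Big(q\sum_ru_{ar}^2\Big)^2+q\sum_ru_{ar}^4\le4 .$$

Thus $\mathrm E[Y_a^4]\le(\sqrt2+1/2)^4\le16$. Give the parameters $g_r$ independent priors $h$. Now

$$Y_a=\sum_{r\in\mathcal D(a)}u_{ar}(S_r-q)(g_r+\theta v_r),\qquad v_r=\frac{t_rX_r}{2(1-q)},$$

and $\mathrm E\|v\|^2\le q\|t\|^2$. Apply Lemma 3 with $J=\pi^2$. ∎

*Proof of Theorem 1(a).* The weights $u_{ar}=\nu^{-1/2}$ are admissible. With $t_r=b\sqrt\nu\,d_r/(d_{\mathcal A}d_{\mathcal R})$, we have $\gamma_a\le b$ and

$$\sum_a\gamma_a=\frac{b\sum_rd_r^2}{d_{\mathcal A}d_{\mathcal R}},\qquad \|t\|^2=\frac{b^2\nu\sum_rd_r^2}{d_{\mathcal A}^2d_{\mathcal R}^2}.$$

Substitution into (3) gives the claim. ∎

*Proof of the lower bounds in Theorem 2.* Let $\Omega$ be the maximum of $\sum_a\min\{b,\gamma_a\}$ over admissible $u$ and $t\ge0$ with $\|t\|^2\le4/q$. In the variables $(u_{ar}^2,t_r^2)$, the feasible set is compact and convex, and each $\gamma_a$ is concave. By (F1),

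$$\Omega=\min_{z\in[0,1]^N}\ \max_{u,t}\ \sum_a\big[(1-z_a)b+z_a\gamma_a\big].$$

Take a minimising $z$ and put $\mathcal B=\{a:z_a\ge1/2\}$. Maximising first over $t$ shows that $\max_{u,t}\sum_{a\in\mathcal B}\gamma_a=2\sqrt{\Phi_{\mathcal B}/q}$. Hence

$$\Omega\ge\tfrac12\Big[b(N-|\mathcal B|)+2\sqrt{\Phi_{\mathcal B}/q}\Big]\ge\tfrac12N\sqrt\Psi .$$

Take $(u,t)$ attaining $\Omega$. Scale down each row of $u$ that has $\gamma_a>b$ until $\gamma_a=b$. The weights stay admissible, and now $\sum_a\gamma_a=\Omega$. Lemma 4 gives the bounds $\Psi/(4\pi^2+4)\ge\Psi/44$ and $\Psi/(20\pi^2)\ge\Psi/200$. ∎

*Proof of the lower bounds in Theorem 3.* Let $n_a=\sum_{r\in\mathcal D(a)}S_r$ and $n_r^*=\max_{a\sim r}n_a$. With standard normal $g_r$, take

$$\beta_{ar}=\frac{\theta b}{d_{\mathcal A}},\qquad U_a=\sum_{r\in\mathcal D(a),\ S_r=1}\frac{g_r}{\sqrt{n_r^*}} .$$

Since $n_r^*\ge n_a$ for $a\sim r$, A3\* holds. The outcome $Y_a$ is obtained from $U_a$ by replacing $g_r$ with $g_r+\theta v_r$, where $v_r=b\sqrt{n_r^*}\,X_r/(2d_{\mathcal A})$. By Lemma 3, every allocation law satisfies

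$$R^*(P)\ge\Big[\frac{\pi^2}{b^2}+\frac1{4d_{\mathcal A}^2}\sum_r\mathrm E[S_rn_r^*]\Big]^{-1}. \tag{4}$$

For (b), use $n_r^*\le d_{\mathcal A}$, $\mathrm E[S_r]\le q$ and $M=Nd_{\mathcal A}/d_{\mathcal R}$.

For (a), condition on $S_r=1$. For each $a\sim r$, $n_a-1$ is then $\mathrm{Binomial}(d_{\mathcal A}-1,q)$, so $\mathrm E[e^{n_a}\mid S_r=1]\le e^{1+2qd_{\mathcal A}}$. Jensen's inequality gives

$$\mathrm E[n_r^*\mid S_r=1]\le\log\sum_{a\sim r}\mathrm E[e^{n_a}\mid S_r=1]\le\log(ed_{\mathcal R})+2qd_{\mathcal A}.$$

Substitute this into (4). ∎

On a block graph under hashing, $\mathrm E[n_r^*\mid S_r=1]=\nu$ exactly. Then (4) reads $R^*(P_q)\ge(\pi^2/b^2+\nu/V_0)^{-1}$, which is the bound used in Section 4.

*Proof of Proposition 2(a) and of the lower bound in Theorem 4(a).*

*Step 1: one block graph.* Let there be $L=N/d_{\mathcal R}$ blocks. Let $G_\ell$ be the fraction of items in block $\ell$ that participate, and $F_\ell\le G_\ell$ the fraction that participate and are treated. Consider the plain models

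$$Y_a=\tfrac12g_\ell+\theta bF_\ell\qquad(a\text{ in block }\ell),$$

with independent priors $h$ on the $g_\ell$. Lemma 3 applies with $v_\ell=2bF_\ell$. Under any allocation law, the minimax error is therefore at least

$$\pi^{-2}\,\mathrm E\Big[\Big(b^{-2}+4\sum_\ell G_\ell^2\Big)^{-1}\Big]. \tag{5}$$

Under hashing, $\mathrm E\sum_\ell G_\ell^2=Lq\nu/d_{\mathcal A}=4\nu/V_0$. Jensen's inequality proves Proposition 2(a).

*Step 2: many block graphs.* Apply Lemma 1 with $d=d_{\mathcal A}$. Form graph $i$ by attaching $d_{\mathcal R}$ customers to each block of partition $i$, and let $G_{i\ell}$ be the participating fractions. Put $\bar S=M^{-1}\sum_rS_r$.

Write $\mathbf S=\bar S\mathbf 1+x$, where $x\perp\mathbf 1$ and $\|x\|^2\le M\bar S$. The column sums of $B$ are constant, so $Bx\perp\mathbf 1$. Hence, for every allocation,

$$\frac1m\sum_{i,\ell}G_{i\ell}^2=\frac{\|B\mathbf S\|^2}{md_{\mathcal A}^2}\le L\Big[\bar S^2+2\bar S\Big(\frac1m+\frac1{d_{\mathcal A}}\Big)\Big].$$

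Under any $P\in\mathcal P_q$, the event $\bar S\le2q$ has probability at least $1/2$. On this event the right side is at most $12Lq/k$, where $k=\min\{m,d_{\mathcal A},1/q\}$. Average (5) over $i$, and apply Jensen's inequality to that average. Some graph then has minimax error at least

$$\frac1{2\pi^2}\Big(\frac1{b^2}+\frac{48Lq}k\Big)^{-1}\ge\frac\rho{98\pi^2}\ge\frac\rho{1000}.\qquad∎$$

### A.3 Upper Bounds under Hashing

Define the cost of a plan as $\Gamma=\sum_j\min\{1,q|D_j|\}/x_j$.

**Lemma 5.** *Every $\mathcal B\subseteq\mathcal A$ has a plan with $\Gamma\le4q\Phi_{\mathcal B}$.*

*Proof.* Let $c$ range over positive arrays on the connections of $\mathcal B$ with $\sum_a1/c_{ar}\le1$ for every $r$. This set is closed and convex. By Cauchy–Schwarz, $(\sum_au_{ar})^2=\inf_c\sum_au_{ar}^2c_{ar}$ for each $r$. Applying (F1) in the variables $u_{ar}^2$ and $c_{ar}$ gives

$$\Phi_{\mathcal B}=\inf_c\sum_{a\in\mathcal B}H_a(c),\qquad H_a(c)=\max_{u\text{ admissible}}\sum_ru_{ar}^2c_{ar}.$$

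Since $H_a(c)\ge\max_rc_{ar}$, the infimum is attained. Fix a minimiser, and put $k=\lfloor1/q\rfloor$.

For each $a$, order its values as $c_{(1)}\ge c_{(2)}\ge\cdots$, padding with zeros. Make each of the first $k$ connections a singleton group, with share $1/c_{(i)}$. Pool any remaining connections, with share $1/c_{(k+1)}$. The group containing $(a,r)$ has share at most $1/c_{ar}$, so this is a plan.

Because $1/(k+1)\le q$, the groups of $a$ cost at most

$$q\sum_{i\le k}c_{(i)}+c_{(k+1)}\le2q\sum_{i\le k+1}c_{(i)} .$$

Setting $u_{ar}^2=1/2$ on the first $k+1$ connections, and zero elsewhere, is admissible, as $(1+qk)/2\le1$. So the last expression is at most $4qH_a(c)$. Sum over $a$. ∎

**Lemma 6.** *Assume A1–A3 and fix a plan for $\mathcal B$. Put $\tau_r=\sum_{a\in\mathcal B}\beta_{ar}$ and*

$$\Lambda=\sum_jx_j\Big(\sum_{r\in D_j}|\tau_r|\Big)^2+\sum_rs_r\tau_r^2 .$$

*Then the estimator (2) has mean $N^{-1}\sum_r\tau_r$, and*

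$$\sqrt{\operatorname{var}\hat\tau}\le\frac2{Nq\kappa}\Big[\Big(1+b+\frac b\lambda\Big)\sqrt\Gamma+\frac q{2\lambda}e^{-\lambda^2/4}\sqrt\Lambda\Big]. \tag{6}$$

*Moreover,*

$$\sum_r\tau_r^2\le b^2\sum_j\frac1{x_j}\le\frac{b^2\Gamma}q,\qquad \Lambda\le d_{\mathcal A}\sum_r\tau_r^2. \tag{7}$$

*Proof.* Cauchy–Schwarz gives $\tau_r^2\le\sum_{j:\,r\in D_j}\beta_{a(j)r}^2/x_j$ and $(\sum_{r\in D_j}|\tau_r|)^2\le d_{\mathcal A}\sum_{r\in D_j}\tau_r^2$. Summing these proves (7).

Write $Y_a=U_a+\delta_a+e_a$, where

$$e_a=\tfrac12\sum_r\beta_{ar}S_r\psi(W_r),\qquad \delta_a=\tfrac12\sum_r\beta_{ar}S_r\big(2Z_r-1-\psi(W_r)\big).$$

We bound the corresponding parts of $\sum_jv_jg_jY_{a(j)}$. The inequality $\max_{r\in D_j}S_r\le\min\{1,\sum_{r\in D_j}S_r\}$ and A3 show that both $\sum_j\mathrm E[v_j^2]$ and $\sum_j\mathrm E[v_j^2U_{a(j)}^2]$ are at most $\Gamma$.

*Step 1: the background.* The $g_j$ are independent of $(\mathbf S,\mathbf U)$. So $\sum_jv_jg_jU_{a(j)}$ is centred, with second moment at most $\Gamma$.

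*Step 2: the assignment coins.* Given $(\mathbf S,g,g')$, the variables $2Z_r-1-\psi(W_r)$ are independent and centred, with variance at most one. So $\sum_jv_jg_j\delta_{a(j)}$ is centred, with second moment at most

$$\tfrac14\sum_r\mathrm E\Big[\Big(\sum_jv_jg_j\beta_{a(j)r}\Big)^2\Big]=\tfrac14\sum_j\mathrm E[v_j^2]\sum_r\beta_{a(j)r}^2\le\frac{b^2\Gamma}4 .$$

*Step 3: integration by parts.* Given $\mathbf S$, apply (F2) in the variables $(g,g')$, with $F_j=v_je_{a(j)}$ and zero components for $g'$. Since $\|\nabla W_r\|=1$, we have $|e_a|\le b/2$ and $\|\nabla e_a\|\le b/(2\lambda)$. Thus $\sum_jv_jg_je_{a(j)}-\operatorname{div}F$ is centred, with second moment at most $b^2(1+\lambda^{-2})\Gamma/4$.

*Step 4: the divergence.* For $r\in D_j$ we have $v_j\sqrt{x_j}\,S_r=S_r$. Therefore

$$\operatorname{div}F=\tfrac12\sum_r\tau_rS_r\psi'(W_r)=\tfrac12\sum_r\tau_r(S_r-q)\psi'(W_r)+\tfrac q2\sum_r\tau_r\psi'(W_r).$$

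The first term on the right is centred, with second moment at most $b^2\Gamma/(4\lambda^2)$ by (7). The second has mean $\frac{q\kappa}2\sum_r\tau_r$, which gives the stated mean of $\hat\tau$.

The correlations $\varrho_{rr'}$ of the scores are non-negative, and $\sum_{r,r'}|\tau_r\tau_{r'}|\varrho_{rr'}=\Lambda$. Also,

$$\operatorname{var}\psi'(W_r)\le\lambda^{-2}\Pr\{|W_r|\ge\lambda\}\le\lambda^{-2}e^{-\lambda^2/2}.$$

By (F3), the second term has variance at most $q^2e^{-\lambda^2/2}\Lambda/(4\lambda^2)$. Adding the five standard deviations proves (6). ∎

*Proof of the upper bound in Theorem 2.* Take $\mathcal B$ attaining $\Psi$, the plan of Lemma 5, and $\lambda^2=2\log(e+b^2qd_{\mathcal A})\ge2$. By (7), $qe^{-\lambda^2/4}\sqrt\Lambda\le\sqrt\Gamma$, so the bracket in (6) is at most $3.07\sqrt\Gamma$. Also $\kappa\ge0.84/\lambda$. Hence

$$\operatorname{var}\hat\tau\le\frac{55\lambda^2\Gamma}{N^2q^2}\le110\log(e+b^2qd_{\mathcal A})\,\frac{4\Phi_{\mathcal B}}{N^2q}.$$

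The absolute bias is at most $b(N-|\mathcal B|)/N$. Add its square to the variance. ∎

*Proof of Theorem 1(b).* Use one group per analysis unit, with share $1/d_{\mathcal R}$. Then $\Gamma\le Nd_{\mathcal R}$, and (7) gives $\Lambda\le b^2d_{\mathcal A}Nd_{\mathcal R}$. Put $\zeta=b(1+q\sqrt{d_{\mathcal A}})$ and $\lambda=\sqrt\zeta$. By (6),

$$\operatorname{var}\hat\tau\le\frac{(1+\zeta+\sqrt\zeta)^2}{\kappa^2}\cdot\frac{4d_{\mathcal R}}{Nq^2}.$$

As $\zeta\to0$, $\kappa^2\to2/\pi$. The last factor equals $V_0/(qd_{\mathcal A})$. ∎

*Proof of the upper bound in Theorem 3(a).* This argument applies to every graph. Let

$$\mu_a=\sum_{r\in\mathcal D(a)}\ \sum_{a'\sim r}\frac1{d_{a'}}, \tag{8}$$

so that $\sum_a\mu_a\le Nd_{\mathcal R}$. Use one group per analysis unit, with $1/x_a=d_{\mathcal R}+\mu_a$. Then $\Gamma\le\sum_a1/x_a\le2Nd_{\mathcal R}$.

Under A3\*, $\sum_{r\in\mathcal D(a)}|\tau_r|\le\mu_a$. With (7), this gives $\Lambda\le\sum_a\mu_a+\sum_r\tau_r^2\le3Nd_{\mathcal R}$. Take $\lambda=1$, so that $\kappa\ge0.682$. Then (6) bounds the variance of this unbiased estimator by $210\,d_{\mathcal R}/(Nq^2)$. ∎

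### A.4 Allocations That Use the Graph

Given $m$ graphs as in Theorem 4 and $q\le1/2$, regard their sets $\mathcal A_1,\dots,\mathcal A_m$ of analysis units as disjoint. Define $\mu_a$ by (8) in the union graph, and put

$$\frac1{x_a}=\frac{md_{\mathcal R}}q+\mu_a,\qquad D=\frac{mNd_{\mathcal R}}q .$$

Then $\sum_{a\sim r}x_a\le q$ for every $r$. Also $\sum_{a\in\mathcal A_i}\mu_a\le mNd_{\mathcal R}$, so $\sum_{a\in\mathcal A_i}1/x_a\le(1+q)D$.

Activate each analysis unit $a$ independently with probability $x_a$, and let $I_a$ be the indicator of activation. If $a$ is the only active unit connected to $r$, it *claims* $r$ with probability

$$\frac{1-q}{\prod_{l\sim r,\ l\ne a}(1-x_l)}\le1,$$

independently over $r$. The indicator $\chi_{ar}$ of a claim has mean $(1-q)x_a$.

Allocate exactly the claimed units. This law belongs to $\mathcal P_q$. Assign each claimed unit according to an independent fair sign $\sigma_a$ of its claimant, so that $X_r=\sum_l\chi_{lr}\sigma_l$.

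This is a strategy in the sense of Section 3.1, because the seed can generate $(I,\chi)$ from its conditional law given $\mathbf S$. Then $(I,\chi)$ is independent of $\mathbf U$ given $\mathbf S$, and A3\* yields $\mathrm E[U_a^2\mid I,\chi]\le1$.

**Lemma 7.** *On graph $i$, the estimator*

$$\hat\tau_i=\frac2{N(1-q)}\sum_{a\in\mathcal A_i}\frac{I_a\sigma_a}{x_a}Y_a$$

*is unbiased throughout $\mathcal M^*$, with*

$$\operatorname{var}\hat\tau_i\le\frac{1+q+3b^2/2}{(1-q)^2}\cdot\frac{4md_{\mathcal R}}{Nq}\le\frac{48\,md_{\mathcal R}}{Nq}.$$

*The same holds if the test is allocated only the units claimed by members of $\mathcal A_i$.*

*Proof.* Below, $a$ and $a'$ range over $\mathcal A_i$, and $l$ ranges over the analysis units of all the graphs.

*Step 1: decomposition.* Put $Q_{al}=\sum_r\beta_{ar}\chi_{lr}$. For the last assertion, set $Q_{al}=0$ when $l\notin\mathcal A_i$. In either case $\sum_l|Q_{al}|\le b$, and

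$$\sum_a\frac{I_a\sigma_a}{x_a}Y_a=\sum_a\frac{I_a\sigma_a}{x_a}U_a+\frac12\sum_{a\ne l}\sigma_a\sigma_l\frac{I_aQ_{al}}{x_a}+\frac H2,\qquad H=\sum_{a,r}\frac{\beta_{ar}\chi_{ar}}{x_a}.$$

The three terms have different degrees in the signs, so they are uncorrelated. The first two are centred, with variances at most $(1+q)D$ and $b^2(1+q)D/2$. Since $\mathrm E[H]=(1-q)N\cdot GATE$, the estimator is unbiased.

*Step 2: the variance of $H$.* The terms with $a=a'$ contribute at most $b^2\sum_a1/x_a\le b^2(1+q)D$. For $a\ne a'$, $a\sim r$ and $a'\sim r'$, put

$$c=\frac{\operatorname{cov}(\chi_{ar},\chi_{a'r'})}{x_ax_{a'}} .$$

If $a'\sim r$ or $a\sim r'$, the two claims are incompatible, so $|c|\le1$. These terms contribute at most $2b^2Nd_{\mathcal R}$.

Otherwise $r\ne r'$, and multiplying the probabilities gives

$$c=(1-q)^2\Big[\prod_{l\sim r,\ l\sim r'}(1-x_l)^{-1}-1\Big].$$

With $s=\sum_{l\sim r,\ l\sim r'}x_l\le q$, we get $0\le c\le(1-q)^2s/(1-s)\le s$. These terms therefore contribute at most $\sum_lx_lz_l^2$, where $z_l=\sum_{r\in\mathcal D(l)}\sum_a|\beta_{ar}|$. By A3\*, $x_lz_l\le x_lb\mu_l\le b$. Also $\sum_lz_l\le md_{\mathcal R}\cdot bN$. So the contribution is at most $b^2mNd_{\mathcal R}$.

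*Step 3: conclusion.* Altogether, $\operatorname{var}H\le b^2(1+4q)D\le3b^2D$. The sum in Step 1 thus has variance at most $(1+q+3b^2/2)D$. Multiply by $4/(N(1-q))^2$. ∎

*Proof of the remaining upper bounds.* Theorem 3(b) is Lemma 7 with $m=1$.

For Theorem 4(a), choose the best of four options:

- The estimator $0$ has error at most $b^2$.
- Lemma 7 gives $48\,md_{\mathcal R}/(Nq)$.
- Hashing with EARL gives $6\,d_{\mathcal A}d_{\mathcal R}/(Nq)$, by Proposition 1 and $\sum_rd_r^2\le Nd_{\mathcal A}d_{\mathcal R}$.
- Hashing with the last design of Section A.3 gives $210\,d_{\mathcal R}/(Nq^2)$.

For Theorem 4(b), run the construction with $q=1/2$, and give test $i$ the units claimed by members of $\mathcal A_i$. Each unit has at most one claimant, so the slices are disjoint. The last assertion of Lemma 7 gives the bound $96\,md_{\mathcal R}/N$. ∎
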